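\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{One Shared Task or Two: A Low-Degree Barrier and a Polynomial-Time Algorithm for Rank-One Completion in Crowds with Spammers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the single-coin Dawid--Skene model with $W$ workers, an arbitrary interaction graph, and tasks answered by pairs of workers. The correlations between workers form a rank-one matrix. Exhaustive least squares estimates its entries on the edges of the graph with total squared error $O(W\log W)$, even if each interacting pair shares only one task. We ask whether this accuracy can be reached efficiently. When each pair shares one task, we construct crowds with skills in $\{-1,0,1\}$ and total squared correlation at least $W^{1+c}$, for an absolute constant $c>0$, which no polynomial of degree $W^c$ distinguishes from a crowd of spammers. Polynomial estimators of that degree have worst-case error at least $W^{1+c}$. When each pair shares two tasks, and all nonzero skills have magnitude at least a known $\kappa$, we give a polynomial-time algorithm with error $O(\kappa^{-12}W\log^3W)$ on every graph. The lower bound holds unconditionally for polynomials; for general algorithms it is evidence of hardness rather than a proof.
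\end{abstract}

\noindent\textbf{Keywords:} crowdsourcing, rank-one matrix completion, statistical-computational gaps

\section{Introduction}

To aggregate crowd-sourced labels well, one has to learn how reliable the workers are without seeing the correct answers. In the single-coin version of the model of \citet{DS79}, worker $i$ has a skill $s_i\in[-1,1]$, and the labels of workers $i$ and $j$ on a common task have correlation $s_is_j$. Skill estimation is therefore a rank-one matrix completion problem. Its observation pattern is the \emph{interaction graph}, which records who worked with whom and is usually outside the requester's control.

\citet{MOSS19} showed that this problem can be solved by a gradient method on every connected non-bipartite graph, although weighted rank-one approximation is NP-hard \citep{GG11}. This suggests that an irregular assignment causes no computational difficulty once the data really come from the model. Their guarantee, however, needs each observed correlation to be accurate. It also needs the \emph{spammers}, the workers of zero skill, to be removed first. This is done by thresholding each correlation, which takes on the order of $\log W$ common tasks per pair.

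In a sparsely interacting crowd, two workers may meet only once or twice. No single correlation can then be measured, but a worker with many partners still leaves a great deal of evidence. The question is whether an efficient method can use that evidence on an arbitrary graph. We find that the answer changes between one common task and two. Our contributions, all for tasks answered by pairs, are the following.

\begin{enumerate}
\item With one task per pair, we construct crowds whose total squared correlation is at least $W^{1+c}$, polynomially more than the error of least squares. Yet polynomials of degree $W^c$ in the data cannot tell that anybody in the crowd has any skill. Estimators of that degree have worst-case error at least $W^{1+c}$ (Theorem~\ref{thm:one}).
\item With two tasks per pair, and nonzero skills of magnitude at least $\kappa$, we remove the spammers in nearly linear time on every graph. We then estimate the correlations in polynomial time with error $O(\kappa^{-12}W\log^3W)$. The skills may have any signs and the spammers may be any subset of the crowd (Theorem~\ref{thm:two}).
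\item Under the same assumptions, we bound the error in the skill magnitudes through the signless Laplacian. The bound is informative with only two tasks per pair (Corollary~\ref{cor:skill}).
\end{enumerate}

\emph{The first result is also a statement about matrix completion. With independent bounded noise and an arbitrary observation pattern, low-degree estimators miss the statistically achievable error by a polynomial factor already at rank one, and even when their degree is a power of the dimension.}

\section{Related Work}

\emph{Skill Estimation:} Efficient estimators for the single-coin model include those of \citet{DDKR13}, \citet{KOS14} and \citet{BC17}, whose guarantees rely on random or well-expanding assignments. \citet{MOSS19} is the closest work and our starting point; the last step of our algorithm minimizes their convex objective. \citet{MO20} treat workers who deviate from the model arbitrarily. \citet{SZ18} find regimes of the dense random model in which message passing is suboptimal.

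\emph{Matrix Completion:} Under arbitrary sampling, max-norm methods are efficient but their error per entry is of order $\sqrt{W/m}$ with $m$ observations \citep{SS05,CZ16,HKKMS23}. Least squares achieves $W/m$ up to a logarithm. Sharper guarantees for efficient methods use uniform sampling \citep{KLLST23} or spectral conditions on the pattern \citep{FNPPW19}. The hardness results of \citet{GG11} and \citet{HMRW14} concern fitting worst-case entries by a matrix of prescribed rank. In our lower bound the noise is independent and the estimate may have any rank.

\emph{Low-Degree Lower Bounds:} We use the framework of \citet{Hop18} and \citet{KWB19}. The familiar rank-one gaps, such as that of sparse PCA \citep{BR13}, lie below the spectral threshold. For a fully observed matrix with unit noise this means a total squared signal of $O(W)$, so they do not obstruct an error of order $W$. \citet{DK25} prove low-degree bounds for spiked matrices with inhomogeneous noise, and \citet{LG23} prove them for graphon estimation, where the gap grows with the number of communities. Our construction borrows two ideas: the conflict graph of \citet{FGLSS96}, and planting a solution while cancelling its low-order moments \citep{KZ09,FPV18}. The sign-recovery step of our algorithm follows the approach of \citet{MMV15} to noisy correlation clustering.

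\medskip
\noindent\textbf{Notation and conventions:} We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, and $ij$ for an unordered edge. Constants in $O(\cdot)$ are absolute. We use Hoeffding's inequality in the following form: for independent $\pm1$ variables $Z_e$ and a fixed vector $a$,
\begin{equation}\label{eq:hoef}
\PP\Big(\big|\textstyle\sum_e a_e(Z_e-\E Z_e)\big|>t\|a\|\Big)\le 2\exp(-t^2/2).
\end{equation}
All proofs are in the appendix.

\section{Formal problem statement}

An instance consists of a simple graph $G=([W],E)$ and a skill vector $s\in[-1,1]^W$. Each edge has $N$ binary tasks of its own, answered by its two endpoints. Worker $i$ answers correctly with probability $(1+s_i)/2$, independently across workers and tasks.

The \emph{agreement} on a task of the edge $ij$ is the product of the two $\pm1$ labels. Whatever the true answers are, the agreements are independent $\pm1$ variables with means $s_is_j$. If the true answers are uniformly random, the labels carry no further information about $s$. For $N=1$ we denote the agreements by $Y_{ij}$, and for $N=2$ by $Y_{ij}$ and $Y'_{ij}$.

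An estimator sees $G$ and the agreements, and returns a matrix $\hat M$. Its error, and the \emph{signal} of the instance, are
\[
\err(\hat M)=\sum_{ij\in E}(\hat M_{ij}-s_is_j)^2,\qquad I(G,s)=\sum_{ij\in E}s_i^2s_j^2 .
\]
The signal is the error of the estimate $\hat M=0$. For $0<\kappa\le1$ let
\[
\mathcal S_\kappa=\{s\in[-1,1]^W:\ s_i=0\text{ or }|s_i|\ge\kappa\text{ for every }i\}.
\]
Each of these classes contains $\{-1,0,1\}^W$. We write $S=\{i:s_i\ne0\}$ for the unknown set of \emph{skilled} workers.

Our benchmark is the following standard bound, which ignores running time.

\begin{proposition}\label{prop:ls}
Let $N=1$, and let $x$ minimize $\sum_{ij\in E}(Y_{ij}-x_ix_j)^2$ over $[-1,1]^W$. For every $G$ and $s$, $\err(xx^\top)=O(W\log W)$ with probability $1-O(1/W)$.
\end{proposition}

\subsection{Low-Degree Methods}

For $N=1$, the whole input is the matrix $X$ with $X_{ij}=Y_{ij}$ on edges and $X_{ij}=0$ elsewhere. The entries $X_{ij}^2$ give the adjacency matrix of $G$. A distribution over instances induces a distribution over $X$.

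\begin{definition}
Two distributions $P,Q$ over instances are \emph{$(D,\epsilon)$-indistinguishable} if every real polynomial $f$ of degree at most $D$ satisfies
\[
|\E_Pf(X)-\E_Qf(X)|\le\epsilon\sqrt{\Var_Qf(X)} .
\]
\end{definition}

Such polynomials include signed counts of subgraphs with up to $D$ edges and entries of matrix powers up to $X^D$. They also include the results of $\Omega(\log D)$ steps of unprojected gradient descent on the objective of Proposition~\ref{prop:ls}, with fixed step sizes and starting point.

\medskip
\noindent\textbf{Remark:} Indistinguishability at degree $W^c$ is commonly read as evidence that time $\exp(W^{\Omega(1)})$ is needed. That reading is a heuristic, and general forms of it have counterexamples \citep{BHJK25}. None of our theorems assumes it.

\section{Estimation from Repeated Agreements}\label{sec:alg}

Suppose that $N=2$ and $s\in\mathcal S_\kappa$. The product $Z_{ij}=Y_{ij}Y'_{ij}$ has mean $m_{ij}=s_i^2s_j^2$. This is at least $\kappa^4$ if both workers are skilled, and zero otherwise.

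\subsection{Screening Out Spammers}

Averaging $Z$ over the edges of one worker does not reveal whether that worker is skilled, because nearly all of the partners may be spammers. We use the averages differently. Summed over the partners of a worker $j$, they tell us whether $j$ has enough skilled partners to be tested. Workers who can be tested are classified and removed, and this makes the averages of the next round more informative.

Let $R=\lceil\log_2W\rceil$ and $L=10\ln W$. Put each edge into one of $2R$ batches, uniformly and independently. For $B\subseteq[W]$, let $d_i(B)$ be the number of edges from $i$ to $B$, and let $d_i^a(B)$ count those in batch $a$. Start with $B=[W]$ and $\hat S=\emptyset$. In round $r=1,\dots,R$, put $a=2r-1$ and $b=2r$, and do the following.

\begin{enumerate}
\item Call $i\in[W]$ \emph{usable} if $d^a_i(B)\ge1$ and $d_i^b(B)\le3d_i^a(B)$. For each usable $i$, let $x_i$ be the average of $Z$ over the batch-$a$ edges from $i$ to $B$.
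\item For $j\in B$, let $\Gamma_j$ be the set of usable workers joined to $j$ in batch $b$. Compute
\[
h_j=\sum_{i\in\Gamma_j}x_i,\qquad u_j=\sum_{i\in\Gamma_j}Z_{ij}x_i,\qquad \nu_j=\sum_{i\in\Gamma_j}\frac1{d_i^a(B)} .
\]
\item Remove from $B$ every $j$ with $h_j\ge\theta_j:=1000\kappa^{-8}L(1+\nu_j)$. Add a removed $j$ to $\hat S$ if $u_j\ge\kappa^4h_j/2$.
\end{enumerate}

This takes $O((|E|+W)\log W)$ arithmetic operations.

\subsection{Signs and Magnitudes}

Let $\hat E$ be the set of edges inside $\hat S$. By semidefinite programming, find unit vectors $(v_i)_{i\in\hat S}$ that maximize $\sum_{ij\in\hat E}Y_{ij}\langle v_i,v_j\rangle$ to within an additive $1$. Consider the equations
\begin{equation}\label{eq:signs}
\hat\sigma_i\hat\sigma_j=\sgn\langle v_i,v_j\rangle\qquad(ij\in\hat E)
\end{equation}
in unknowns $\hat\sigma_i\in\{\pm1\}$, where $\sgn0=1$. For any system of this form, the algorithm of \citet{GVY96} for 2CNF$\equiv$ deletion finds in polynomial time an assignment that violates at most $O(\log W)$ times the minimum possible number of equations. Let $\hat\sigma$ be its output.

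Finally, minimize to within an additive $1$ the convex objective of \citet{MOSS19},
\[
\Phi(z)=\sum_{ij\in\hat E}\Big(e^{z_i+z_j}-\hat\sigma_i\hat\sigma_jY_{ij}(z_i+z_j)\Big),\qquad z\in[\ln\kappa,0]^{\hat S}.
\]
Return $\hat s_i=\hat\sigma_ie^{z_i}$ for $i\in\hat S$ and $\hat s_i=0$ otherwise.

\section{Theoretical Results}

\subsection{One Task per Pair}

Our main result is that low-degree methods fall polynomially short of Proposition~\ref{prop:ls}.

\begin{theorem}\label{thm:one}
Let $N=1$ and $c=1/350$. For every sufficiently large $W$ there are distributions $P$ and $Q$ over instances $(G,s)$ with $s\in\{-1,0,1\}^W$ such that:
\begin{enumerate}
\item[(i)] Under $Q$, $s=0$. Under $P$, $I(G,s)\ge W^{1+c}$ with probability $1-o(1)$.
\item[(ii)] $P$ and $Q$ are $(W^c,W^{-c/2})$-indistinguishable.
\item[(iii)] If the entries of $\hat M$ are polynomials in $X$ of degree at most $W^c$, then
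\[
\max\{\E_P\err(\hat M),\ \E_Q\err(\hat M)\}\ge W^{1+c}.
\]
\end{enumerate}
\end{theorem}

Part (i) reduces the testing problem of part (ii) to estimation by any method. Suppose an estimator has error at most $W^{1+c}/5$ with probability $1-o(1)$ under both distributions. Then $\sum_{ij\in E}\hat M_{ij}^2$ is at most $W^{1+c}/5$ under $Q$ and at least $(1-5^{-1/2})^2W^{1+c}>0.3\,W^{1+c}$ under $P$, each with probability $1-o(1)$. In particular, least squares tells $P$ from $Q$.

The construction has to meet two opposing needs. The skilled workers must meet often enough to make the signal much larger than $W$. They must also meet much less often than typical workers do, or the top eigenvector of $X$ would reveal them. They therefore form a nearly independent set of $G$, and this set must not be visible in $G$ itself.

To arrange this, we give every worker a list of opinions about hidden bits, and pair only workers who hold opposite opinions about a designated bit. On one side of the graph, all opinions of a skilled worker are right. On the other side, exactly one is wrong. Two skilled workers can meet only through that wrong opinion. The opinions of the spammers are then biased slightly, so as to cancel all low-order statistics of the opinions of the skilled workers.

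\subsection{Two Tasks per Pair}

A second task destroys this barrier. Given the instance, the quadratic statistic $\sum_{ij\in E}Y_{ij}Y'_{ij}$ has mean $I(G,s)$ and standard deviation at most $W$, so it distinguishes $P$ from $Q$. The next theorem shows that estimation becomes tractable as well, on every graph.

\begin{theorem}\label{thm:two}
Let $N=2$, let $G$ be any graph, and let $s\in\mathcal S_\kappa$ with $\kappa$ known. The algorithm of Section~\ref{sec:alg} runs in polynomial time. With probability $1-O(1/W)$ it satisfies $\hat S\subseteq S$ and
\[
\err(\hat s\hat s^\top)=O(\kappa^{-12}W\log^3W).
\]
\end{theorem}

To pass from correlations to skills, let $\lambda$ be the smallest eigenvalue of the signless Laplacian of the subgraph induced by $S$. That is, $\lambda$ is the minimum of $\sum_{ij\in E,\ i,j\in S}(\zeta_i+\zeta_j)^2$ over unit vectors $\zeta\in\mathbb R^S$.

\begin{corollary}\label{cor:skill}
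Under the assumptions of Theorem~\ref{thm:two}, if $\lambda>0$, then with probability $1-O(1/W)$,
\[
\frac1W\sum_{i=1}^W\big(|\hat s_i|-|s_i|\big)^2=O\Big(\frac{\log^3W}{\kappa^{13}\lambda}\Big).
\]
\end{corollary}

For fixed $\kappa$, the average error thus vanishes once $\lambda\gg\log^3W$. With a bounded number of tasks per pair, the finite-task bound of \citet{MOSS19} on this average does not tend to zero on any graph.

\section{Conclusions}

For crowds with spammers, a second common task only doubles the data, but it changes the computational picture. With one task, low-degree methods miss the accuracy of least squares by a polynomial factor. With two, and a fixed $\kappa$, a polynomial-time method comes within logarithmic factors of it on every graph.

The results have several limits. The exponent $c$ is small and has not been optimized. The lower bound is for polynomials, and we do not know how to derive it from a standard hardness assumption. It also relies on the observations being $\pm1$: under additive noise of known variance, the squared observations would detect the signal just as a second task does. The upper bound needs a gap between zero and the nonzero skills. Finally, we have bounded errors in correlations and skills, not the regret of the resulting labels.

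\appendix

\section{Proof of Proposition~\ref{prop:ls}}

Let $\xi_{ij}=Y_{ij}-s_is_j$ and $\Delta_{ij}=x_ix_j-s_is_j$ for $ij\in E$. Optimality of $x$ gives $\langle\xi,\Delta\rangle\ge\|\Delta\|^2/2$. Round each $x_i$ to the nearest multiple of $W^{-2}$, and let $\Delta'$ be the resulting vector. This changes $\langle\xi,\Delta\rangle$ by at most $1$ and $\|\Delta\|^2$ by at most $2$. Hence either $\|\Delta'\|^2\le8$ or $\langle\xi,\Delta'\rangle\ge\|\Delta'\|^2/4$. For a fixed grid point, Hoeffding's inequality bounds the probability of the latter event by $2\exp(-\|\Delta'\|^2/32)$. A union bound over the $(2W^2+1)^W$ grid points finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:one}}

Set $k=\lfloor(W/2)^{1/340}\rfloor$ and
\[
J=k^8,\qquad U=k^{11},\qquad q=J^{20}=k^{160},\qquad n=q^2k^{20}=k^{340}.
\]
We use $n$ left workers and $n$ right workers. The other $W-2n$ workers are isolated spammers. For large $W$ we have
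\begin{equation}\label{eq:sizes}
nk/2\ge W^{1+c}\qquad\text{and}\qquad 3W^c+2\le k .
\end{equation}

\subsection{The construction}

\paragraph{The host.} Elements of $[J]$ are called \emph{colors}. A \emph{slot} is a pair $(i,t)$ of a worker and a color. Give every slot an index $p_{it}\in[U]$, and every left-right pair $ij$ a color $t(ij)$, all uniformly and independently. The \emph{address} of the slot $(i,t)$ is $(t,p_{it})$. A pair $ij$ of color $t$ is a \emph{host edge} if $p_{it}=p_{jt}$. We write $H$ for all of these choices. It has the same law under $P$ and $Q$.

Every slot will also carry an \emph{opinion} $\ell_{it}\in\{\pm1\}$. The graph $G$ consists of the host edges $ij$ with $\ell_{it}\ne\ell_{jt}$, where $t=t(ij)$.

\paragraph{The distribution $Q$.} The opinions are independent and uniform, and $s=0$.

\paragraph{The distribution $P$.} Each worker receives a status, skilled or not, and a pattern $y_i\in\{\pm1\}^J$. These are independent across workers and independent of $H$.

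For a left worker, let $\eta$ be the point mass at the all-ones pattern. For a right worker, let $\eta$ be uniform on the $J$ patterns with exactly one entry $-1$. For $A\subseteq[J]$, write $y^A=\prod_{t\in A}y_t$ and $\hat\eta(A)=\E_\eta y^A$. Define
\[
\PP(\text{skilled},\,y_i=y)=\frac{\eta(y)}q,\qquad
\PP(\text{not skilled},\,y_i=y)=2^{-J}\Big(1-\frac1q\sum_{|A|\le20}\hat\eta(A)y^A\Big).
\]
The sum has at most $J^{20}=q$ terms, each of magnitude at most one, so the second expression is nonnegative. Its total mass is $1-1/q$. Adding the two expressions gives
\begin{equation}\label{eq:cancel}
\E\,y_i^A=0\quad(1\le|A|\le20),\qquad |\E\,y_i^A|\le1/q\quad(|A|>20).
\end{equation}
For a skilled right worker $j$, let $\tau_j$ be the color at which $y_j$ equals $-1$.

Finally, draw independent uniform signs $\omega_{t,p}$, one for each address, and $\sigma_i$, one for each worker. Set
\[
\ell_{it}=y_{it}\,\omega_{t,p_{it}},\qquad s_i=\sigma_i\one{i\text{ is skilled}}.
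\]
Call a host edge \emph{active} if it belongs to $G$ and both endpoints are skilled. A host edge $ij$ with right endpoint $j$ is active exactly when $i$ and $j$ are skilled and $t(ij)=\tau_j$. In particular, this event does not depend on $\omega$ or $\sigma$.

\medskip
\noindent\emph{Proof of part (i):} The signal is the number of active edges. Condition on the statuses and patterns. Each left-right pair of skilled workers is then active with probability $1/(JU)$, and these events are pairwise independent. The number of skilled workers on each side is binomial with mean $n/q\to\infty$. Therefore
\begin{equation}\label{eq:signal}
\E_PI(G,s)=\frac{n^2}{q^2JU}=nk,
\end{equation}
and Chebyshev's inequality gives $I(G,s)\ge nk/2$ with probability $1-o(1)$. Now apply \eqref{eq:sizes}. \qed

\subsection{Fourier coefficients}

For host edges outside $G$, let $Y_{ij}$ be a fresh uniform sign. Given $H$, the vector $(\ell,Y)$ is then uniform on a Boolean cube under $Q$. On a host edge of color $t$ we have
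\[
X_{ij}=\tfrac12(1-\ell_{it}\ell_{jt})Y_{ij},
\]
and all other entries of $X$ vanish. So, given $H$, a polynomial of degree $D$ in $X$ has degree at most $3D$ in $(\ell,Y)$.

The characters of the cube are $\chi=\ell^\alpha Y^F$, where $\alpha$ is a set of slots and $F$ is a set of host edges. The degree of $\chi$ is $|\alpha|+|F|$. Let $\alpha_i=\{t:(i,t)\in\alpha\}$. Call $\alpha$ \emph{paired} if every address occurs an even number of times among its slots. Call $F$ \emph{even} if all of its vertex degrees are even.

We regard $F$ as an edge-colored bipartite graph with vertex set $V(F)$ and no isolated vertices. We write $F\subseteq H$ if all its edges are host edges of the stated colors. Let $\pi(F)$ be the probability that all vertices of $F$ are skilled and that every edge has the color $\tau_j$ of its right endpoint $j$. If $F$ has $f$ right vertices, then
\begin{equation}\label{eq:pi}
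\pi(F)=q^{-|V(F)|}J^{-f}
\end{equation}
when each right vertex sees only one color, and $\pi(F)=0$ otherwise.

Given $H$ and all hidden variables, $Y_{ij}=\sigma_i\sigma_j$ on active edges, and the other $Y_{ij}$ are independent and uniform. Averaging first over $Y$ and then over $\sigma$ and $\omega$, we obtain
\[
\E_P[\ell^\alpha Y^F\mid H]=\one{\alpha\text{ paired}}\,\one{F\text{ even}}\ \E\Big[\one{F\text{ active}}\prod_iy_i^{\alpha_i}\ \Big|\ H\Big].
\]
The last expectation has magnitude at most $\pi(F)\prod_{i\notin V(F)}|\E y_i^{\alpha_i}|$. For a set $V$ of workers, define
\[
\Psi(V)=\sum_{|\alpha|\le k}\one{\alpha\text{ paired}}\prod_{i\notin V}(\E y_i^{\alpha_i})^2,
\]
which is a function of $H$. We have shown that
\begin{equation}\label{eq:norm}
\sum_{\deg\chi\le k}\E_P[\chi\mid H]^2\le\sum_{F\text{ even},\ |F|\le k}\one{F\subseteq H}\,\pi(F)^2\,\Psi(V(F)).
\end{equation}
The next two lemmas bound the sum over $\alpha$ and the sum over $F$.

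\begin{lemma}\label{lem:alpha}
For every colored graph $F$ and every $V\supseteq V(F)$,
\[
\E[\Psi(V)\mid F\subseteq H]\le(1+O(1/k))\,4^{|F|}\,2^{|V|}.
\]
\end{lemma}

\begin{proof}
Call a slot $(i,t)$ \emph{tied} if $i$ is an endpoint of an edge of $F$ of color $t$, and \emph{free} otherwise. There are at most $2|F|$ tied slots. Given $F\subseteq H$ and the indices of the tied slots, the indices of the free slots are independent and uniform.

Fix the tied part of $\alpha$, for which there are at most $4^{|F|}$ choices. Fix also the number $k_i$ of free slots of each worker $i$ in $\alpha$, and let $m=\sum_ik_i$. We bound the expected number of paired sets $\alpha$ with these data and $|\alpha|\le k$.

List the tied slots of $\alpha$ first, and then the free ones, ordered by worker and then by color. The worker at each position of the list is determined by the data. Call a free slot a \emph{repeat} if its address occurs earlier in the list. If $\alpha$ is paired, each free slot that is not a repeat is followed by a repeat with the same address. Distinct non-repeats have distinct addresses, so the number $r$ of repeats is at least $m/2$.

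There are at most $2^m$ choices for the positions of the repeats. For each free non-repeat, choose its color in at most $J$ ways. For each repeat, choose in at most $k$ ways an earlier slot whose address it copies; this determines its color. These choices determine $\alpha$. When they describe distinct free slots, the $r$ required equalities of indices have probability $U^{-r}$. The expected number is therefore at most
\[
2^m\max_{m/2\le r\le m}J^{m-r}(k/U)^r\le\beta^m,\qquad\text{where }\beta=2\sqrt{Jk/U}=2/k .
\]

It remains to sum over the numbers $k_i$. A worker in $V$ contributes a factor of at most $\sum_{a\ge0}\beta^a\le2$. A worker outside $V$ has only free slots, so $k_i=|\alpha_i|$. By \eqref{eq:cancel} it contributes at most $1+q^{-2}\sum_{a\ge21}\beta^a\le1+2q^{-2}\beta^{21}$. The product over all such workers is at most $\exp(4nq^{-2}\beta^{21})=\exp(2^{23}/k)$.
\end{proof}

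\begin{lemma}\label{lem:even}
Let $w(F)=\PP(F\subseteq H)\,\pi(F)^2\,4^{|F|}2^{|V(F)|}$. The sum of $w(F)$ over all even colored graphs with at most $k+1$ edges, including the empty graph, is $1+O(1/k)$.
\end{lemma}

\begin{proof}
The weight $w$ is multiplicative over connected components. The sum is thus at most the exponential of the corresponding sum over nonempty connected graphs, and we show that the latter is $O(1/k)$.

Let $F$ be connected and even, with $f$ right and $g$ left vertices. As $F$ is simple and bipartite, it has $2h$ edges with $2\le h\le k$, and $f,g\le h$. The number of uncolored graphs with these parameters is at most
\[
\frac{n^{f+g}}{f!\,g!}\cdot\frac{(fg)^{2h}}{(2h)!}.
\]
Each has $J^f$ colorings with $\pi(F)>0$. The event $F\subseteq H$ prescribes $2h$ colors. Along a spanning tree it also prescribes $f+g-1$ equalities of indices, and these are independent. Hence $\PP(F\subseteq H)\le J^{-2h}U^{-(f+g-1)}$.

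Using \eqref{eq:pi} and $n/(q^2U)=k^9$, the sum of $\PP(F\subseteq H)\pi(F)^2$ over these graphs is at most
\[
U\,k^{-16h}\cdot\frac{k^f}{f!}\cdot\frac{k^{9g}}{g!}\cdot\frac{(fg)^{2h}}{(2h)!}
\ \le\ U\,k^{-6h}\frac{h^{4h}}{h!^2\,(2h)!}\ \le\ U\,(14k^{-6})^h .
\]
The first inequality holds because $k^f/f!$ and $k^{9g}/g!$ are nondecreasing for $f,g\le k$. The second uses $a!\ge(a/e)^a$ and $e^4/4<14$.

The remaining factor $4^{2h}2^{f+g}$ of $w$ is at most $64^h$, and there are at most $h^2\le4^h$ pairs $(f,g)$. The sum over connected graphs is therefore at most $k^{11}\sum_{h\ge2}(3584\,k^{-6})^h=O(1/k)$.
\end{proof}

\subsection{Testing and estimation}

\noindent\emph{Proof of part (ii):} Take expectations in \eqref{eq:norm} and apply both lemmas. The constant character contributes exactly $1$, so
\[
\E_H\sum_{1\le\deg\chi\le k}\E_P[\chi\mid H]^2=O(1/k).
\]
Let $f$ have degree at most $W^c$ in $X$. By \eqref{eq:sizes}, given $H$ it has an expansion $\sum_\chi\hat f_H(\chi)\chi$ of degree at most $k$. Moreover,
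\[
\E_H\sum_{\chi\ne1}\hat f_H(\chi)^2=\E_H\Var_Q(f\mid H)\le\Var_Qf .
\]
The Cauchy--Schwarz inequality now gives
\[
|\E_Pf-\E_Qf|=\Big|\E_H\sum_{\chi\ne1}\hat f_H(\chi)\,\E_P[\chi\mid H]\Big|\le O(k^{-1/2})\sqrt{\Var_Qf}.
\]
For large $W$, the factor $O(k^{-1/2})$ is at most $W^{-c/2}$. \qed

\medskip
\noindent\emph{Proof of part (iii):} For a host edge $ij$, let $M_{ij}=s_is_j\one{ij\in E}$. This equals $\sigma_i\sigma_j$ if the edge is active and $0$ otherwise. We first bound
\[
\Lambda=\E_H\sum_{\text{host }ij}\ \sum_{\deg\chi\le k}\E_P[M_{ij}\chi\mid H]^2 .
\]
Let $\chi=\ell^\alpha Y^F$, and let $F'$ be the symmetric difference of $F$ and $\{ij\}$. Averaging as before, $\E_P[M_{ij}\chi\mid H]$ vanishes unless $\alpha$ is paired and $F'$ is even. In that case it is the expectation of $\prod_uy_u^{\alpha_u}$ on the event that all edges of $F'\cup\{ij\}$ are active. With $V=V(F')\cup\{i,j\}$, its magnitude is at most
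\[
\pi(F')\,q^{-|V\setminus V(F')|}\prod_{u\notin V}|\E y_u^{\alpha_u}| .
\]
For fixed $ij$, the map $F\mapsto F'$ is injective and $|F'|\le k+1$. Square the last bound, sum over $\alpha$ and $F'$, and enlarge the sum over $ij$ to all left-right pairs. By Lemma~\ref{lem:alpha},
\[
\Lambda\le(1+O(1/k))\sum_{F'\text{ even},\ |F'|\le k+1}w(F')\sum_{i,j}(2q^{-2})^{|\{i,j\}\setminus V(F')|}.
\]
An even graph has no more vertices than edges, so the inner sum is at most $(k+1+2nq^{-2})^2\le9k^{40}$. Lemma~\ref{lem:even} then gives $\Lambda\le n$ for large $W$.

Now let $\hat M$ have degree at most $W^c$, and put $f_{ij}=\hat M_{ij}\one{ij\in E}$. Given $H$, this has degree at most $3W^c+2\le k$ in $(\ell,Y)$. With all sums taken over host edges, $\err(\hat M)=\sum(f_{ij}-M_{ij})^2$ and $\E_Q\err(\hat M)=\E_Q\sum f_{ij}^2$. Expanding each $f_{ij}$ in characters and applying Cauchy--Schwarz,
\[
\E_P\sum f_{ij}M_{ij}\le\sqrt{\Lambda\,\E_Q\err(\hat M)} .
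\]
Together with \eqref{eq:signal}, this yields
\[
\E_P\err(\hat M)\ge nk-2\sqrt{n\,\E_Q\err(\hat M)} .
\]
If $\E_Q\err(\hat M)\le nk/2$, the right side is at least $nk-n\sqrt{2k}\ge nk/2$. So one of the two risks is at least $nk/2$, and \eqref{eq:sizes} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:two} and Corollary~\ref{cor:skill}}

\subsection{The screening step}

Call a worker $i$ \emph{irregular} for a batch $a$ and a set $B$ if $d_i^a(B)$ lies outside the interval $[d_i(B)/(4R),\,3d_i(B)/(4R)]$.

\begin{lemma}\label{lem:batch}
With probability $1-O(1/W)$, for every batch $a$ and every $B\subseteq[W]$, the sum of $d_i(B)$ over the workers irregular for $(a,B)$ is at most $288RW$.
\end{lemma}

\begin{proof}
Fix $a$ and $A,B\subseteq[W]$. The quantity $\sum_{i\in A}d_i^a(B)$ is a sum of independent variables in $[0,2]$, one per edge, with total mean $\mu=\sum_{i\in A}d_i(B)/(2R)$. By the Chernoff bound, it differs from $\mu$ by more than $\mu/2$ with probability at most $2e^{-\mu/24}$. A union bound over the $2R\,4^W$ triples excludes this whenever $\mu\ge72W$. Apply this with $A$ the set of workers above the interval, and then with $A$ the set of those below it.
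\end{proof}

\begin{lemma}\label{lem:screen}
With probability $1-O(1/W)$, we have $\hat S\subseteq S$, and at most $O(\kappa^{-12}W\log^3W)$ edges lie inside $S$ but not inside $\hat S$.
\end{lemma}

\begin{proof}
Consider a round with batches $a,b$, which starts with the set $B$ and ends with $B'$. Condition on the division into batches and on the values of $Z$ in earlier batches. This fixes $B$, the usable workers and the sets $\Gamma_j$. Let $\mu_i=\E x_i\in[0,1]$ and $\bar h_j=\sum_{i\in\Gamma_j}\mu_i$. Note that $\mu_i=0$ unless $i\in S$.

\emph{Concentration.} By \eqref{eq:hoef}, each of the following fails with probability at most $2W^{-5}$:
\begin{gather*}
|x_i-\mu_i|\le\sqrt{L/d_i^a(B)},\qquad |h_j-\bar h_j|\le\sqrt{2L\nu_j},\\
\Big|\sum_{i\in\Gamma_j}m_{ij}(x_i-\mu_i)\Big|\le\sqrt{2L\nu_j},\qquad
\Big|\sum_{i\in\Gamma_j}(Z_{ij}-m_{ij})x_i\Big|\le\Big(L\sum_{i\in\Gamma_j}x_i^2\Big)^{1/2}.
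\end{gather*}
For the second and third bounds, each edge enters at most two of the averages $x_i$, so the coefficient vector has squared norm at most $2\nu_j$. For the fourth, we also condition on batch $a$. From now on, assume that these bounds hold for all workers and rounds, and that the conclusion of Lemma~\ref{lem:batch} holds.

The first bound gives $\sum_{i\in\Gamma_j}x_i^2\le2\bar h_j+2L\nu_j$. Since $\sqrt{2\nu_j}\le1+\nu_j$, it follows that
\begin{equation}\label{eq:dev}
|h_j-\bar h_j|\le L(1+\nu_j),\qquad
\Big|u_j-\sum_{i\in\Gamma_j}m_{ij}\mu_i\Big|\le\sqrt{2L\bar h_j}+2L(1+\nu_j).
\end{equation}

\emph{Removed workers are classified correctly.} If $h_j\ge\theta_j$, then $L(1+\nu_j)\le\kappa^8h_j/1000$. So $\bar h_j\in[0.999h_j,1.001h_j]$, and the second bound in \eqref{eq:dev} is at most $0.05\kappa^4h_j$. The sum $\sum_{i\in\Gamma_j}m_{ij}\mu_i$ is zero if $j\notin S$, and at least $\kappa^4\bar h_j$ if $j\in S$. Hence $j$ is added to $\hat S$ exactly when $j\in S$.

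\emph{Progress in one round.} If $j\in B'$, then $\bar h_j\le2\theta_j$ by \eqref{eq:dev}. By the definition of usable workers,
\[
\sum_{j\in B}\nu_j=\sum_{i\text{ usable}}\frac{d_i^b(B)}{d_i^a(B)}\le3W .
\]
Therefore
\begin{equation}\label{eq:mass}
\sum_{i\text{ usable}}\mu_i\,d_i^b(B')=\sum_{j\in B'}\bar h_j\le8000\kappa^{-8}LW .
\end{equation}
Say that $i\in S$ \emph{stalls} in this round if $d_i(B')>d_i(B)/2$. We claim that
\begin{equation}\label{eq:stall}
\sum_{i\text{ stalls}}d_i(B\cap S)=O(\kappa^{-12}RLW).
\end{equation}
A stalling worker has $d_i(B\cap S)\le d_i(B)<2d_i(B')$. By Lemma~\ref{lem:batch}, those that are irregular for any of $(a,B)$, $(b,B)$, $(a,B\cap S)$ or $(b,B')$ contribute $O(RW)$ in total. Every other stalling worker is usable and satisfies
\[
\mu_i\ge\kappa^4\frac{d_i^a(B\cap S)}{d_i^a(B)}\ge\frac{\kappa^4d_i(B\cap S)}{3d_i(B)},\qquad d_i^b(B')\ge\frac{d_i(B)}{8R}.
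\]
Thus $d_i(B\cap S)\le24R\kappa^{-4}\mu_id_i^b(B')$, and \eqref{eq:stall} follows from \eqref{eq:mass}.

\emph{Conclusion.} Let $B^*$ be the final set, so that $\hat S=S\setminus B^*$. A worker $i\in S$ that never stalls has $d_i(B^*)\le(W-1)2^{-R}<1$. For any other $i\in S$, the number $d_i(B^*\cap S)$ is at most $d_i(B\cap S)$ in a round in which $i$ stalls. Summing \eqref{eq:stall} over the rounds gives
\[
\sum_{i\in S}d_i(B^*\cap S)=O(\kappa^{-12}R^2LW).
\]
The left side counts every edge that is inside $S$ but not inside $\hat S$.
\end{proof}

\subsection{Signs and magnitudes}

Let $\sigma_i=\sgn s_i$ for $i\in S$, and let $\xi_{ij}=\sigma_i\sigma_jY_{ij}-|s_is_j|$ for edges inside $S$. These variables are independent and centered. Because $\hat S$ depends on the data, we use two bounds that hold uniformly over subsets of $S$. Each has probability $1-O(1/W)$.

First, apply \eqref{eq:hoef} to each of the at most $3^W$ pairs of disjoint sets $A,B\subseteq S$. The set $E(A,B)$ of edges between them satisfies
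\begin{equation}\label{eq:rect}
\sum_{ij\in E(A,B)}\sigma_i\sigma_jY_{ij}\ \ge\ \kappa^2|E(A,B)|-\sqrt{6W|E(A,B)|}\ \ge\ \frac{\kappa^2}2|E(A,B)|-\frac{3W}{\kappa^2}.
\end{equation}

Second, for $A\subseteq S$, the vectors $\delta=(\zeta_i+\zeta_j)$ indexed by the edges inside $A$, with $\zeta\in\mathbb R^A$, form a subspace of dimension at most $W$. Its unit sphere has a $1/2$-net of size at most $5^W$. Applying \eqref{eq:hoef} to all these nets, we get, for every such $A$ and $\delta$,
\begin{equation}\label{eq:sub}
|\langle\xi,\delta\rangle|\le O(\sqrt W)\|\delta\| .
\end{equation}

Assume \eqref{eq:rect}, \eqref{eq:sub} and the conclusion of Lemma~\ref{lem:screen}.

\begin{lemma}\label{lem:sign}
The number $K$ of edges $ij\in\hat E$ with $\hat\sigma_i\hat\sigma_j\ne\sigma_i\sigma_j$ is $O(\kappa^{-4}W\log^2W)$.
\end{lemma}

\begin{proof}
Put $w_i=\sigma_iv_i$. Comparing $(v_i)$ with the feasible one-dimensional solution $(\sigma_i)$ gives
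\[
\sum_{ij\in\hat E}\sigma_i\sigma_jY_{ij}\|w_i-w_j\|^2\le2 .
\]
Let $\gamma$ be a standard Gaussian vector, $a_i=\langle\gamma,w_i\rangle$, and $a_*=\max_i|a_i|$. We have
\[
(a_i-a_j)^2=2\iint_{-a_*\le x<y\le a_*}\one{\min(a_i,a_j)<x,\ \max(a_i,a_j)>y}\,dx\,dy .
\]
Apply \eqref{eq:rect} to $A=\{i\in\hat S:a_i<x\}$ and $B=\{i\in\hat S:a_i>y\}$, and integrate over this region, which has area $2a_*^2$. The result is
\[
\sum_{ij\in\hat E}\sigma_i\sigma_jY_{ij}(a_i-a_j)^2\ge\frac{\kappa^2}2\sum_{ij\in\hat E}(a_i-a_j)^2-\frac{12Wa_*^2}{\kappa^2}.
\]
Now average over $\gamma$. Since $\E(a_i-a_j)^2=\|w_i-w_j\|^2$ and $\E a_*^2=O(\log W)$, we obtain $\sum_{ij\in\hat E}\|w_i-w_j\|^2=O(\kappa^{-4}W\log W)$.

If $\sigma$ violates the equation \eqref{eq:signs} of an edge $ij$, then $\langle w_i,w_j\rangle\le0$, so $\|w_i-w_j\|^2\ge2$. Hence $\sigma$ violates $O(\kappa^{-4}W\log W)$ equations, and $\hat\sigma$ violates $O(\kappa^{-4}W\log^2W)$. On every edge counted by $K$, one of the two violates the equation.
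\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:two}:} For $i\in\hat S$, let $z_i^*=\ln|s_i|\in[\ln\kappa,0]$ and $\zeta_i=z_i-z_i^*$. Let $\delta_{ij}=\zeta_i+\zeta_j$ for $ij\in\hat E$. The exponential function has second derivative at least $\kappa^2$ on $[2\ln\kappa,0]$. Therefore
\[
1\ge\Phi(z)-\Phi(z^*)\ge\frac{\kappa^2}2\|\delta\|^2-\sum_{ij\in\hat E}\big(\hat\sigma_i\hat\sigma_jY_{ij}-|s_is_j|\big)\delta_{ij}.
\]
The bracket equals $\xi_{ij}$, except on $K$ edges where it differs from $\xi_{ij}$ by $2$. By \eqref{eq:sub}, the last sum is at most $O(\sqrt W+\sqrt K)\|\delta\|$. With Lemma~\ref{lem:sign}, this gives
\[
\|\delta\|^2=O\big(\kappa^{-4}(W+K)\big)=O(\kappa^{-8}W\log^2W).
\]

We can now add up the errors. An edge of $\hat E$ with the correct sign contributes at most $\delta_{ij}^2$, and one with the wrong sign contributes at most $4$. An edge inside $S$ but outside $\hat E$ contributes at most $1$. All other edges contribute nothing, because $\hat S\subseteq S$. By Lemmas~\ref{lem:screen} and~\ref{lem:sign}, the total is $O(\kappa^{-12}W\log^3W)$. \qed

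\medskip
\noindent\emph{Proof of Corollary~\ref{cor:skill}:} Extend $\zeta$ to $S$ by setting $\zeta_i=1$ on $S\setminus\hat S$. Then $\big||\hat s_i|-|s_i|\big|\le|\zeta_i|$ on $S$, and $\hat s_i=s_i=0$ outside $S$. An edge inside $S$ but outside $\hat E$ has $(\zeta_i+\zeta_j)^2\le(2+\ln(1/\kappa))^2\le4/\kappa$. By the definition of $\lambda$ and Lemma~\ref{lem:screen},
\[
\lambda\|\zeta\|^2\le\|\delta\|^2+\frac4\kappa\cdot O(\kappa^{-12}W\log^3W)=O(\kappa^{-13}W\log^3W).
\]
Dividing by $\lambda W$ proves the claim. \qed

\end{document}
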